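# Quantitative Analysis of KLIEP at Small Kernel Widths in Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step covariate shift adaptation estimates a density ratio and then minimizes a weighted empirical risk. Its theory fits the ratio on one training sample and applies it to another, whereas experiments commonly use one sample for both steps. We ask whether these two procedures behave alike when the Kullback–Leibler Importance Estimation Procedure (KLIEP) is run with a narrow Gaussian kernel, and show that they do not. As the width $\sigma$ tends to zero, KLIEP with freely placed centers diverges as a ratio estimate, yet its weights on its own training sample converge to those of Delaunay linear interpolation. With $n$ points from each distribution, these weights give excess risk $\mathcal O(n^{-1}+\sigma^4+n^{-4/d})$ in dimension $d$, for misspecified models and with no smoothness of the densities. A similar bound holds with centers drawn from the test sample, but there sample splitting places asymptotically all the weight on a single example. Finally, when test instances are plentiful, KLIEP's built-in cross-validation has a sharp phase transition: above a critical ratio of centers to training points, it selects these degenerate widths. Without shift, the critical ratio is distribution-free, is below one in every dimension, and tends to $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant.

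## 1 Introduction

A predictor is often deployed on instances whose distribution differs from the one it was trained on. Under *covariate shift*, the conditional law of the label is unchanged. The test risk is then the training risk weighted by the ratio of the two instance densities. A standard remedy estimates this ratio and passes it to *importance weighted empirical risk minimization (IWERM)*.

Yu et al. (2026) study this pipeline as a meta algorithm that splits the training sample between the two steps. Under a *derivative vanishing* property, which they verify for well-specified square loss, the ratio error enters the excess risk at fourth order. For KLIEP (Sugiyama et al., 2008), their bound falls short of the oracle rate $\mathcal O(n^{-1})$. Their experiments describe no split, and they control the quality of the ratio estimate by changing the kernel width.

This suggests a question: *what does KLIEP compute when its kernel is too narrow, and does it then matter which sample receives the weights?* Bounds in terms of the ratio error cannot answer it, because that error diverges. One might expect cross-validation to exclude such widths, but we show that it can prefer them.

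We make four contributions. (1) We identify the zero-width limit of KLIEP with free centers as Delaunay interpolation (Theorem 1). (2) We prove an excess risk bound for the unsplit procedure that is of fourth order in the width and holds down to width zero (Theorem 2). It needs no derivative vanishing, and with free centers it attains the oracle rate for $d\le4$. (3) We show that the split procedure collapses onto one example and can be inconsistent even when derivative vanishing holds (Theorem 3). (4) We determine the exact threshold at which KLIEP's cross-validation selects the collapsing widths (Theorem 4).

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 defines KLIEP, and Section 2.3 states the two procedures to be compared.

### 2.1 Notation

Instances lie in $\mathcal X\subset\mathbb R^d$ and labels in $\{0,1\}$. The training and test instance distributions $P,Q$ have densities $p_s,p_t$, and $g_0=p_t/p_s$. They share the regression function $\eta(x)=\mathbb E[y\mid x]$. We have three independent i.i.d. samples:

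- a training sample $S_{s1}=\{(s_i,y_i)\}_{i=1}^n$;
- a second labeled training sample $S_{s2}$, with instances $x_1,\dots,x_n$;
- an unlabeled test sample $S_t=\{t_j\}_{j=1}^m$.

The empirical measures of the $s_i$ and the $t_j$ are $P_n$ and $Q_m$, and $Q_mf=\int f\,dQ_m$. The closed Euclidean ball is $B(x,r)$. Constants hidden in $\lesssim$ and $\mathcal O$ never depend on the sample sizes or the width. "With high probability" means with probability tending to one.

### 2.2 KLIEP

Let $K(x,c)=e^{-|x-c|^2/(2\sigma^2)}$ and $Z(c)=\frac1n\sum_iK(s_i,c)$. Given a set $\mathcal C$ of centers, KLIEP maximizes $\sum_j\log g(t_j)$ over nonnegative combinations $g$ of the kernels $K(\cdot,c)$, subject to $P_ng=1$. Its output is therefore

$$\hat g(x)=\sum_c\pi_c\frac{K(x,c)}{Z(c)},\tag{1}$$

where $\pi$ is a finitely supported probability on $\mathcal C$. We consider two choices of $\mathcal C$.

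- **Sampled centers:** $\mathcal C=\{t_1,\dots,t_b\}$ with $b\le m$. This is the usual choice, and the one in the experiments of Yu et al. Put $N=\min(n,b)$.
- **Free centers:** $\mathcal C=\mathbb R^d$. Put $N=\min(n,m)$.

Our results hold for any exact maximizer selected without the labels. If none exists, we set $\hat g=1$.

### 2.3 Two-Step Adaptation With and Without Splitting

> **Algorithm 1** Two-step adaptation with KLIEP
>
> **Input:** $S_{s1},S_{s2},S_t$, a width $\sigma$, and a hypothesis class $\mathcal H$.
>
> 1. Fit $\hat g$ on $S_{s1}$ and $S_t$.
> 2. Minimize the $\hat g$-weighted square loss over $\mathcal H$, either on $S_{s1}$, returning $\hat h_{\rm reuse}$, or on $S_{s2}$, returning $\hat h_{\rm split}$.

The second option is the meta algorithm of Yu et al. The first uses the weights $w_i=\hat g(s_i)/n$, which sum to one. We write $L(h)$ for the test risk under square loss and $\mathrm{Exc}(h)=L(h)-\min_{\mathcal H}L$.

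## 3 Main Results

The following assumption is in force throughout. It does not require either density to be continuous.

**Assumption 1** (Bounded Densities). *The sets $\Omega\subseteq\mathcal X$ are compact and convex with nonempty interior. The density $p_s$ is bounded away from zero and infinity on $\mathcal X$. The same holds for $p_t$ on $\Omega$, and $p_t=0$ elsewhere. For free centers, $\Omega$ lies in the interior of $\mathcal X$.*

The Delaunay triangulation of $s_1,\dots,s_n$ consists of the simplices whose circumscribed balls have no $s_i$ in their interior. Let $\beta_i$ be the function that is affine on each simplex, equals one at $s_i$, and vanishes at the other vertices.

**Theorem 1.** *Use free centers. For almost every sample in which all $t_j$ lie in the convex hull of the $s_i$,*

$$\lim_{\sigma\to0}w_i=\frac1m\sum_{j=1}^m\beta_i(t_j),\qquad i=1,\dots,n.\tag{2}$$

*Moreover, let $\tau$ be a Delaunay simplex containing a test instance, with circumcenter $o_\tau$ and circumradius $r_\tau$. Then $2\sigma^2\log\hat g(x)\to r_\tau^2-|x-o_\tau|^2>0$ in the interior of $\tau$. In particular, $\|\hat g-g_0\|_{L_1(P)}\to\infty$.*

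*Proof of Theorem 1.* See Appendix B. ∎

**Remark 1.** In the limit, $\sum_iw_if(s_i)$ is the test average of the piecewise linear interpolant of $f$. KLIEP moves its kernels to the centers of the holes in the training sample, where the normalization constraint barely restricts them.

### 3.1 Reusing the Sample: A Bound of Fourth Order in the Width

**Assumption 2** (Smooth Model). *The function $\eta$ extends to a $C^2$ function on $\mathbb R^d$. The class is $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is a closed ball and $h_\theta(x)$ is $C^\infty$ in $(\theta,x)$. For some $\theta^\star\in\Theta$ and $\mu>0$, we have $L(h_\theta)-L(h_{\theta^\star})\ge\mu|\theta-\theta^\star|^2$ on $\Theta$.*

Linear models satisfy the growth condition however misspecified they are.

**Theorem 2.** *Under Assumption 2, there is $\sigma_0>0$ with the following property. Let $\bar\sigma\le\sigma_0$, and let the width $\sigma\in(0,\bar\sigma]$ be any function of the instances in $S_{s1}$ and $S_t$. Then*

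$$\mathbb E\,\mathrm{Exc}(\hat h_{\rm reuse})\lesssim\frac1N+\bar\sigma^4+\begin{cases}N^{-4/d}&\text{for free centers,}\\[2pt] \big(\log(2+N\bar\sigma^d)/N\big)^{2/d}&\text{for sampled centers.}\end{cases}\tag{3}$$

*Proof of Theorem 2.* See Appendix C. ∎

**Remark 2.** No term of (3) grows as the width shrinks. Suppose $N\asymp n$. Free centers attain the oracle rate for $d\le4$ and every $\sigma\le n^{-1/4}$. Sampled centers attain it for $d\le2$ and every $\sigma\le n^{-1/2}$, and lose at most a logarithm up to $\sigma=n^{-1/4}$.

### 3.2 Splitting the Sample: Collapse onto One Example

**Theorem 3.** *Use sampled centers with $b\asymp n$ and $b\le m\le n^{\mathcal O(1)}$. Fix $\xi>0$. Let $\sigma$ be a function of $(S_{s1},S_t)$ such that $\sigma\le n^{-1/d-\xi}$ with high probability. Then, with high probability,*

$$\|\hat g-g_0\|_{L_1(P)}\ge\exp(n^{\xi})\qquad\text{and}\qquad\frac{\max_i\hat g(x_i)}{\sum_i\hat g(x_i)}\ge1-\frac1n.\tag{4}$$

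*Proof of Theorem 3.* See Appendix D. ∎

We apply Theorems 2 and 3 to the class $\{x\mapsto\mathrm{sig}(\langle\theta,x\rangle):|\theta|\le1\}$ of Yu et al., where $\mathrm{sig}(z)=1/(1+e^{-z})$.

**Corollary 1.** *Take this class, with $0\notin\mathcal X$ and $\eta\equiv1/2$. The model is well specified, so derivative vanishing holds. In the setting of Theorem 3, $\mathrm{Exc}(\hat h_{\rm reuse})=\mathcal O_P(n^{-1}+n^{-2/d})$, whereas $\mathrm{Exc}(\hat h_{\rm split})$ exceeds a positive constant with high probability.*

*Proof of Corollary 1.* Here $\mathrm{Exc}(h_\theta)=\int(\mathrm{sig}(\langle\theta,x\rangle)-1/2)^2dQ\gtrsim|\theta|^2$, so Assumption 2 holds. The first claim is Theorem 2 applied to $\min(\sigma,n^{-1/d})$ when $\sigma$ is chosen without labels, as we require of every width in Algorithm 1.

By (4), the split estimate $\hat\theta$ minimizes the loss of a single example $(x,y)$ up to $\mathcal O(1/n)$. That loss is at least $\mathrm{sig}(-|\theta||x|)^2$, and its minimum is $\mathrm{sig}(-|x|)^2$. Since $|x|$ is bounded away from zero and infinity, $|\hat\theta|\to1$ in probability. ∎

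**Remark 3.** This does not contradict the KLIEP bound of Yu et al., which assumes a ratio class that is uniformly bounded above and below. KLIEP itself enforces neither bound.

## 4 Effect of Cross-Validating the Kernel Width

KLIEP comes with *likelihood cross-validation* (Sugiyama et al., 2008). The centers are fixed, and the test indices are divided into folds independently of the data. The training sample is never divided. Let $\hat g^{(j)}_\sigma$ be fitted without the fold containing $j$. The selected width $\hat\sigma$ maximizes

$$J(\sigma)=\frac1m\sum_{j=1}^m\log\hat g^{(j)}_\sigma(t_j)\tag{5}$$

over a finite candidate set. We allow any folds of size at most $2m/3$, including leave-one-out.

Let $\Pi,\Pi'$ be independent Poisson processes on $\mathbb R^d$ with intensities $1$ and $\rho$. Define

$$M(\rho)=\sup_{c\in\Pi'}\{\mathrm{dist}(c,\Pi)^2-|c|^2\},\qquad\psi_d(\rho)=\mathbb EM(\rho),\qquad\Psi(\rho)=\int p_s^{-2/d}\,\psi_d(\rho g_0)\,dQ.\tag{6}$$

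**Lemma 1.** *The function $\psi_d$ is finite, continuous and strictly increasing on $(0,\infty)$. It has a unique zero $\rho_d$, which lies in $(0,1)$. As $d\to\infty$, $\rho_d\to e^{-\gamma}$.*

*Proof of Lemma 1.* See Appendix E. ∎

Since $g_0$ is bounded above and below on $\Omega$, the function $\Psi$ is also continuous and strictly increasing, with a unique zero $\rho^\star$.

**Theorem 4.** *Use sampled centers with $b/n\to\rho\in(0,\infty)$, $m/n\to\infty$ and $m\le n^{\mathcal O(1)}$. Then*

$$J(\sigma)=\frac{\Psi(\rho)+o_P(1)}{2\sigma^2n^{2/d}}+\mathcal O(\log n),\tag{7}$$

*where both error terms are uniform over $\sigma>0$.*

*Proof of Theorem 4.* See Appendix F. ∎

**Corollary 2.** *In the setting of Theorem 4, suppose that the smallest candidate is $\sigma_n\le n^{-1/d-\xi}$ for a fixed $\xi>0$, and that the largest is at least $n^{-1/d}$.*

1. *If $\rho<\rho^\star$, then $\hat\sigma\gtrsim n^{-1/d}/\sqrt{\log n}$ with high probability. The widths of Theorem 3 are rejected.*
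2. *If $\rho>\rho^\star$, then $\hat\sigma/\sigma_n\to1$ and $J(\hat\sigma)\to\infty$ in probability. Theorem 3 and Corollary 1 apply to $\hat\sigma$, with $\xi/2$ in place of $\xi$.*

*Proof of Corollary 2.* If $\Psi(\rho)<0$, the largest candidate scores at least $-\mathcal O(\log n)$, so (7) forces $\hat\sigma^{-2}n^{-2/d}\lesssim\log n$. If $\Psi(\rho)>0$, the first term of (7) dominates at $\sigma_n$. The inequality $J(\hat\sigma)\ge J(\sigma_n)$ then gives $\hat\sigma^{-2}\ge(1-o_P(1))\sigma_n^{-2}$. ∎

**Remark 4.** If $Q$ is $P$ conditioned on $\Omega$, then $\rho^\star=\rho_dP(\Omega)$. Thus $b=n$ centers are too many even with no shift, and a shift of this kind lowers the threshold. The cause is that (5) measures a Kullback–Leibler loss only if $\int\hat g\,dP=1$, and this normalization is never checked on held-out data.

## 5 Related Work

### 5.1 Density Ratio Estimation

The closest analyses of KLIEP are those of Sugiyama et al. (2008) and Yu et al. (2026). Our work differs from them in three respects. First, their guarantees rest on convergence of the estimate, whereas our bound survives its divergence. Second, we treat weights that depend on the sample being weighted, a difficulty that Feng et al. (2023) point out for KLIEP and leave open. Third, we analyze the selection of the width.

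Kato and Teshima (2021) observe that flexible ratio models can make the *training* objective diverge. Theorem 4 shows that the *held-out* objective can diverge too, and locates the transition. Banzato et al. (2025) characterize the existence of log-linear KLIEP by a convex hull condition. For kernel density estimation, Hall (1987) studies failures of likelihood cross-validation caused by tails, and Biroli and Mézard (2024) study high-dimensional regimes in which a few terms dominate a kernel sum.

### 5.2 Matching and Interpolation Weights

Loog (2012) proposes nearest-neighbor importance weights. Viel et al. (2025) prove that they estimate smooth expectations at the parametric rate for $d\le4$, assuming a Lipschitz training density. Holzmann and Meister (2024) exploit higher smoothness through local polynomials. Delaunay weights appear in causal inference in Abadie and L'Hour (2021) and Opocher (2026). These estimators are designed to match or interpolate. Theorems 1 and 2 show that KLIEP does so implicitly, with nonnegative weights, rough densities and arbitrarily small widths. We do not claim that the exponents in (3) improve on those of purpose-built estimators.

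With a single test instance, free-center KLIEP weights are the local maximum-entropy coordinates of Arroyo and Ortiz (2006), whose Delaunay limit is known. Theorem 1 treats the joint fit, in which all test instances share one mixture. Our proofs also use the optimality conditions for mixture likelihoods (Lindsay, 1983), the variational description of Delaunay simplices (Rajan, 1994), and local Poisson approximation (Penrose and Yukich, 2003). The device of a Lipschitz random regularity scale is borrowed from homogenization (Gloria et al., 2020).

## 6 Conclusion

At small widths, KLIEP fails as a ratio estimator but remains a good weighting rule for the sample on which it was fitted. The same estimate can give the oracle rate without sample splitting and inconsistency with it. Above a sharp threshold in the number of centers, KLIEP's own cross-validation selects this regime.

Our results concern exact maximizers and compactly supported distributions. Unbounded supports, early-stopped solvers, and the cross-validation threshold when $m\asymp n$ remain open.

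## Appendix

## A Optimality Conditions

**Existence.** A maximizer exists when $\mathcal C$ is finite. For free centers, suppose that the vector $(K(t_j,c)/Z(c))_{j\le m}$ tends to zero as $|c|\to\infty$. These vectors together with $0$ form a compact set, so the objective attains its maximum on their convex hull. A maximizing convex combination gives no mass to $0$, so a maximizer of the form (1) exists.

**First-order conditions.** Call $c$ *active* if $\pi_c>0$. Put $u_j=1/(m\hat g(t_j))$ and $U(c)=\sum_ju_jK(t_j,c)$. Moving $\pi$ toward the point mass at $c$ changes $Q_m\log\hat g$ at rate $U(c)/Z(c)-1$. Also, $\sum_c\pi_cU(c)/Z(c)=1$. Hence

$$U(c)\le Z(c)\quad\text{for all }c\in\mathcal C,\text{ with equality at active centers.}\tag{8}$$

**A coupling.** Given the data, draw $\mathsf C\sim\pi$. Given $\mathsf C=c$, independently draw

- $\mathsf T=t_j$ with probability $u_jK(t_j,c)/Z(c)$;
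- $\mathsf S=s_i$ with probability $\omega_c(i)=K(s_i,c)/(nZ(c))$.

Then $\mathsf T\sim Q_m$, and $\mathsf S=s_i$ with probability $w_i$. We write $\mathsf P,\mathsf E$ for this randomness, with a subscript $c$ for conditioning on $\mathsf C=c$. If $c$ is active and $c+v\in\mathcal C$, then (8) at $c+v$ reads

$$\mathsf E_c\,e^{\langle v,\mathsf T-c\rangle/\sigma^2}\le\mathsf E_c\,e^{\langle v,\mathsf S-c\rangle/\sigma^2}.\tag{9}$$

For free centers this holds for all $v$, with equality at $v=0$. Differentiating gives

$$\mathsf E_c\mathsf T=\mathsf E_c\mathsf S.\tag{10}$$

**Envelopes.** Define

$$D(c)=\min_i|c-s_i|,\qquad F_c(x)=D(c)^2-|x-c|^2,\qquad G(x)=\sup_{c\in\mathcal C}F_c(x).$$

Comparing $nZ(c)$ with its largest term gives

$$e^{F_c(x)/(2\sigma^2)}\le K(x,c)/Z(c)\le ne^{F_c(x)/(2\sigma^2)}.\tag{11}$$

Together with (1) and the inequality $u_jK(t_j,c)\le Z(c)$ from (8), this yields

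$$\hat g(x)\le ne^{G(x)/(2\sigma^2)}\ \text{ for all }x,\qquad\hat g(t_j)\ge m^{-1}e^{G(t_j)/(2\sigma^2)}.\tag{12}$$

## B Proof of Theorem 1

Almost surely, no $d+1$ training instances lie on a hyperplane, no $d+2$ lie on a sphere, and no test instance lies on the boundary of a simplex. For $x$ in the interior of a Delaunay simplex $\tau$ and any $c$,

$$D(c)^2\le\sum_i\beta_i(x)|s_i-c|^2=\sum_i\beta_i(x)|s_i-x|^2+|x-c|^2.$$

Equality holds exactly when all vertices of $\tau$ are nearest neighbors of $c$, that is, when $c=o_\tau$. So $o_\tau$ is the unique maximizer of $c\mapsto F_c(x)$, and $G(x)=r_\tau^2-|x-o_\tau|^2$. Moreover,

$$F_c(x)=\min_i\{|s_i|^2-|x|^2-2\langle c,s_i-x\rangle\}\to-\infty\quad\text{as }|c|\to\infty,$$

because $x$ is interior to the convex hull. By (11), KLIEP has a maximizer at every width.

Choose disjoint small open balls $O_\tau$ around the circumcenters. Make them small enough that, uniformly over $c\in O_\tau$, every other training instance is farther from $c$ than the vertices of $\tau$ by a positive margin. For $t_j\in\tau$, (11) and (12) give

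$$\mathsf P(\mathsf T=t_j,\ \mathsf C\notin O_\tau)\le n\exp\frac{\sup_{c\notin O_\tau}F_c(t_j)-G(t_j)}{2\sigma^2}\to0.$$

Put $\nu_\tau(i)=\mathsf P(\mathsf S=s_i,\mathsf C\in O_\tau)$. The last display and (10) imply

$$\sum_i\nu_\tau(i)=\pi(O_\tau)\to Q_m(\tau),\qquad\sum_i\nu_\tau(i)s_i=\mathsf E[\mathsf T\,1\{\mathsf C\in O_\tau\}]\to\frac1m\sum_{t_j\in\tau}t_j.$$

By the choice of $O_\tau$, $\nu_\tau(i)\to0$ unless $s_i$ is a vertex of $\tau$. The vertices are affinely independent, so $\nu_\tau(i)\to\frac1m\sum_{t_j\in\tau}\beta_i(t_j)$. Summing over $\tau$ proves (2).

Finally, $\hat g(x)\ge\pi(O_\tau)\inf_{c\in O_\tau}e^{F_c(x)/(2\sigma^2)}$. If $Q_m(\tau)>0$, let $\sigma\to0$ and then shrink $O_\tau$. With (12), this gives $2\sigma^2\log\hat g(x)\to G(x)$ inside $\tau$. Fatou's lemma gives the divergence in $L_1(P)$. ∎

## C Proof of Theorem 2

We construct a random scale above which the samples are regular, and show that the coupling moves mass only over this scale plus $\sigma$. The variance and bias bounds follow from that.

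### C.1 Lemmas

By convexity and Assumption 1, there are constants $a,a'>0$ such that

$$a\min(r,1)^d\le P(B(y,r))\le a'r^d\qquad(y\in\mathcal X,\ r>0).\tag{13}$$

The same bounds hold for $Q$, the lower one for $y\in\Omega$. Put $a_1=4^{-d}a/2$ and $a_2=4\cdot3^da'+1$.

**Lemma 2.** *For each $\varepsilon\in(0,1/100]$ there is an $\varepsilon$-Lipschitz function $R:\mathcal X\to[N^{-1/d},\infty)$, determined by the $s_i$ and $t_j$, such that for $y\in\mathcal X$ and $r\ge R(y)$:*

- *(R1) $P_n(B(y,r))\ge a_1\min(r,1)^d$;*
- *(R2) $P_n(B(y,r))+Q_m(B(y,r))\le a_2r^d$;*
- *(R3) if $y\in\Omega$, then $B(y,r)$ meets $\mathcal C\cap\Omega$.*

*For some $\kappa>0$, all $x\in\mathcal X$, $j\le m$ and $z>0$, and with constants depending on $\varepsilon$,*

$$\mathbb P(R(x)>z\mid t_j)\lesssim e^{-\kappa Nz^d}.\tag{14}$$

*Proof of Lemma 2.* Call a pair $(y,r)$ with $r\ge N^{-1/d}$ *bad* if one of (R1)–(R3) fails. No pair with $r\ge\operatorname{diam}\mathcal X$ is bad. Define

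$$R(x)=\max\Big\{N^{-1/d},\ \sup_{(y,r)\text{ bad}}(r-\varepsilon|x-y|)\Big\}.$$

This function is $\varepsilon$-Lipschitz. Properties (R1)–(R3) hold for $r>R(y)$ by definition, and for $r=R(y)$ because the balls are closed.

Suppose $R(x)>z\ge N^{-1/d}$. Then for some $\varrho=2^lz\le\operatorname{diam}\mathcal X$, $l\ge0$, there is a bad pair with $r\in[\varrho,2\varrho)$ and $|x-y|\le2\varrho/\varepsilon$. Take $\varrho/2$-nets of $\mathcal X\cap B(x,2\varrho/\varepsilon)$ and of $\Omega\cap B(x,2\varrho/\varepsilon)$, each of size $\mathcal O(\varepsilon^{-d})$. A net point $y'$ within $\varrho/2$ of $y$ satisfies $B(y',\varrho/2)\subseteq B(y,r)\subseteq B(y',3\varrho)$. So one of the following occurs at some net point:

- $P_n(B(y',\varrho/2))$ is below half its mean;
- $B(y',3\varrho)$ has $P_n$-mass, or $Q_m$-mass excluding $t_j$, above $2a'(3\varrho)^d$;
- $y'\in\Omega$ and $B(y',\varrho/2)$ contains no center.

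Here we used that $t_j$ has mass $1/m\le\varrho^d$. By (13) and Chernoff's bounds, each event has conditional probability $\mathcal O(e^{-\kappa N\varrho^d})$. Summing over the nets and over $l$ proves (14). For $z<N^{-1/d}$ the bound is trivial. ∎

Let $\delta=\min\{1,\mathrm{dist}(\Omega,\mathcal X^c)\}$ for free centers, and $\delta=1$ for sampled centers. Define the event $\mathcal E=\{\sup R\le\delta/4\}$. Applying (14) on a fixed finite net shows that $\mathbb P(\mathcal E^c)$ is exponentially small in $N$. Put $\lambda(x)=\sigma+R(x)$.

**Lemma 3.** *There are $\sigma_0\in(0,1/2]$ and $A\ge100$, independent of $\varepsilon$, such that the following holds on $\mathcal E$ for all $\sigma\le\sigma_0$. A maximizer exists, every active center $c$ lies in $\mathcal X$, and*

$$\mathsf P_c(|\mathsf S-c|\ge r)+\mathsf P_c(|\mathsf T-c|\ge r)\le e^{-r^2/(4\sigma^2)}\qquad\text{for }r\ge A\lambda(c).\tag{15}$$

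*Proof of Lemma 3.* The first two claims need proof only for free centers. Let $c\notin\mathcal X$, and let $y$ be the point at distance $\delta/2$ from $t_j$ in the direction of $c$. Every point of $B(y,\delta/4)$ is closer to $c$ than $t_j$ is, by at least $\delta/4$. Hence (R1) gives

$$K(t_j,c)/Z(c)\le a_1^{-1}(4/\delta)^d\,e^{-\delta|c-t_j|/(8\sigma^2)}.$$

The right side vanishes as $|c|\to\infty$, which proves existence. Since $|c-t_j|\ge\delta$, it is less than one when $\sigma_0$ is small. Integrating (8) over $\mathbb R^d$ gives $\sum_ju_j\le1$. Thus $U(c)<Z(c)$, and $c$ is not active.

Now let $c$ be active, put $\lambda=\lambda(c)\le1$, and take $r\ge A\lambda$. Consider the shell $W=\{x:r\le|x-c|<2r\}$. By (R1) and (R2),

$$Z(c)\ge a_1\lambda^de^{-\lambda^2/(2\sigma^2)},\qquad\frac1n\sum_{s_i\in W}K(s_i,c)\le a_2(2r)^de^{-r^2/(2\sigma^2)}.$$

On $\mathcal X\cap B(c,3r)$ we have $\lambda(\cdot)\le r/A+3\varepsilon r\le r/4$. Take a maximal $r/4$-separated subset of the test instances in $W$ and apply (R3) to its points. This gives at most $17^d$ centers $c'\in\Omega\cap B(c,3r)$ whose balls of radius $r/2$ cover those instances. Applying (R2) to the balls $B(c',2^lr)$ gives $Z(c')\lesssim r^d$. By (8),

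$$\sum_{t_j\in W}u_j\le e^{r^2/(8\sigma^2)}\sum_{c'}Z(c')\lesssim r^de^{r^2/(8\sigma^2)}.$$

Combining these estimates, with constants independent of $\varepsilon$ and $A$,

$$\mathsf P_c(\mathsf S\in W)+\mathsf P_c(\mathsf T\in W)\lesssim(r/\lambda)^d\exp\Big(\frac{\lambda^2}{2\sigma^2}-\frac{3r^2}{8\sigma^2}\Big).$$

Since $\sigma\le\lambda\le r/A$, the left side is at most $\frac12e^{-r^2/(4\sigma^2)}$ for large $A$. Summing over dyadic shells proves (15). ∎

From now on, fix $\varepsilon=1/(4A)$. Let $\bar R(x)$ be the supremum of $R$ on $\mathcal X\cap B(x,2A\bar\sigma)$.

**Lemma 4.** *On $\mathcal E$, for all $\sigma\le\bar\sigma\le\sigma_0$ and all $C^2$ functions $\phi$,*

$$\sum_iw_i^2\lesssim Q_mR^d,\qquad\Big|\sum_iw_i\phi(s_i)-Q_m\phi\Big|\lesssim\|\phi\|_{C^2(\mathcal X)}\big(\sigma^2+Q_mR^2+Q_m\bar R\big).$$

*For free centers, the term $Q_m\bar R$ can be omitted.*

*Proof of Lemma 4.* By (15), $|\mathsf T-c|\le A\lambda(c)$ with $\mathsf P_c$-probability at least $1/2$. If $R(c)>\sigma$, this event implies $R(\mathsf T)\ge R(c)/2$. Therefore, for $q\ge1$,

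$$\mathsf E[R(\mathsf C)^q\,1\{R(\mathsf C)>\sigma\}]\le2^{q+1}Q_mR^q.\tag{16}$$

If $x\in\mathcal X$ and $r\ge\lambda(x)$, every active $c\in B(x,r)$ has $\lambda(c)\le2r$. The same event and (R2) then give

$$\pi(B(x,r))\le2Q_m(B(x,3Ar))\lesssim r^d.\tag{17}$$

**Variance.** We have $w_i=\sum_c\pi_c\omega_c(i)$. For any $c,c'$, each $s_i$ is at distance at least $|c-c'|/2$ from one of them. By symmetry,

$$\sum_iw_i^2\le2\sum_{c'}\pi_{c'}\max_i\omega_{c'}(i)\sum_c\pi_c\,\mathsf P_c\big(|\mathsf S-c|\ge|c-c'|/2\big).$$

If $|c-c'|\ge4A\lambda(c')$, then $A\lambda(c)\le|c-c'|/2$, so (15) bounds the last probability by $e^{-|c-c'|^2/(16\lambda(c')^2)}$. Applying (17) to dyadic balls around $c'$ shows that the inner sum is $\mathcal O(\lambda(c')^d)$.

If $R(c')\le\sigma$, then (R1) gives $Z(c')\gtrsim\sigma^d$, so $\lambda(c')^d\max_i\omega_{c'}(i)\lesssim1/n$. Otherwise this product is at most $(2R(c'))^d$. The variance bound follows from (16) and $R^d\ge1/n$.

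**Bias.** Put $\Delta_c=\mathsf E_c(\mathsf T-\mathsf S)$. Taylor expansion at $c$ and (15) give

$$|\mathsf E_c\phi(\mathsf S)-\mathsf E_c\phi(\mathsf T)|\lesssim\|\phi\|_{C^2(\mathcal X)}\big(|\Delta_c|+\lambda(c)^2\big).$$

By (16), $\mathsf E\lambda(\mathsf C)^2\lesssim\sigma^2+Q_mR^2$. For free centers, $\Delta_c=0$ by (10), and we are done. For sampled centers, (15) gives $|\Delta_c|\lesssim\lambda(c)$. We bound $\mathsf E|\Delta_{\mathsf C}|$ by dividing the active centers into three groups.

1. *$R(c)>\sigma$.* By (16), these centers contribute $\mathcal O(Q_mR)$.

2. *$R(c)\le\sigma$ and $\mathrm{dist}(c,\partial\Omega)\le4\sigma$.* By convexity, the $5\sigma$-neighborhood of $\partial\Omega$ has volume $\mathcal O(\sigma)$. A maximal $2\sigma$-separated subset of this group therefore has $\mathcal O(\sigma^{1-d})$ points. By (17), the group has $\pi$-mass $\mathcal O(\sigma)$ and contributes $\mathcal O(\sigma^2)$.

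3. *The remaining centers with $\Delta_c\ne0$.* Let $e=\Delta_c/|\Delta_c|$. The point $y=c+4R(c)e$ lies in $\Omega$ and has $R(y)\le2R(c)$. By (R3), there is a center $c+v$ with $\langle v,e\rangle\ge2R(c)$ and $|v|\le6R(c)\le6\sigma$. Use $1+z\le\exp(z)\le1+z+z^2\exp|z|$ in (9), and then (15), to get
$$\langle v,\Delta_c\rangle\le\frac{|v|^2}{\sigma^2}\,\mathsf E_c\big[|\mathsf S-c|^2\exp(6|\mathsf S-c|/\sigma)\big]\lesssim|v|^2.$$
Hence $|\Delta_c|\lesssim R(c)$. Since $R(c)\le\bar R(\mathsf T)$ with $\mathsf P_c$-probability at least $1/2$, this group contributes $\mathcal O(Q_m\bar R)$. ∎

### C.2 From Weights to Excess Risk

By (14), $\mathbb EQ_mR^q\lesssim N^{-q/d}$ for each fixed $q\ge1$. Given $t_j$, take an $N^{-1/d}$-net of $\mathcal X\cap B(t_j,2A\bar\sigma)$ with $\mathcal O(1+N\bar\sigma^d)$ points. A union bound in (14) and the Lipschitz property give

$$\mathbb EQ_m\bar R^2\lesssim\big(\log(2+N\bar\sigma^d)/N\big)^{2/d}.$$

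Let $e(\theta)=\sum_iw_i(h_\theta(s_i)-y_i)^2-L(h_\theta)$. Since $y^2=y$, each derivative $\partial_\theta^\alpha$ of the loss has the form $f_1(x)+f_2(x)y$. The $C^2(\mathcal X)$ norms of $f_1,f_2$ are bounded uniformly over $\Theta$. With $\phi=f_1+f_2\eta$,

$$\partial^\alpha e(\theta)=\sum_iw_if_2(s_i)(y_i-\eta(s_i))+\Big(\sum_iw_i\phi(s_i)-Q_m\phi\Big)+(Q_m-Q)\phi.$$

Given the instances, the first term is centered with variance $\mathcal O(\sum_iw_i^2)$. The third has second moment $\mathcal O(1/m)$. By Lemma 4, $\mathbb E[1_{\mathcal E}|\partial^\alpha e(\theta)|^2]$ is at most a constant times the right side of (3).

The Sobolev inequality on the ball $\Theta$ gives

$$\Xi^2:=\sup_\Theta|\nabla e|^2\lesssim\sum_{|\alpha|\le k+1}\int_\Theta|\partial^\alpha e|^2\,d\theta,$$

so the same bound holds for $\mathbb E[1_{\mathcal E}\Xi^2]$. The weighted empirical minimizer $\hat\theta$ satisfies

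$$\mathrm{Exc}(h_{\hat\theta})\le e(\theta^\star)-e(\hat\theta)\le\Xi\,|\hat\theta-\theta^\star|\le\Xi\sqrt{\mathrm{Exc}(h_{\hat\theta})/\mu}.$$

Thus $\mathrm{Exc}(h_{\hat\theta})\le\Xi^2/\mu$. The excess risk is bounded, so $\mathcal E^c$ contributes $\mathcal O(1/N)$. ∎

## D Proof of Theorem 3

**Deep centers exist and are few.** Let $\nu=\min(\xi/5,1/2)$, and let $\mathcal N(r)$ count the centers with $D(c)>r$. Then

$$\mathbb E\mathcal N(r)=b\int\big(1-P(B(t,r))\big)^n\,dQ(t).$$

Choose $r_1$ with $\mathbb E\mathcal N(r_1)=n^\nu$. By (13), $r_1\asymp(\log n/n)^{1/d}$.

The probability that two disjoint balls contain no $s_i$ is at most the product of the individual probabilities. Pairs of centers within $2r_1$ of each other contribute $\mathcal O(br_1^d\,n^\nu)$ to the second moment. Hence $\operatorname{Var}\mathcal N(r_1)\lesssim n^\nu\log n$, and $\mathcal N(r_1)\ge1$ with high probability.

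Put $\ell=(\log\log n/n)^{1/d}$ and $r_2^2=r_1^2-4\ell^2$. Since $n(r_1^d-r_2^d)=o(\log n)$ and $p_s$ is bounded, $\mathbb E\mathcal N(r_2)\le n^{\nu+o(1)}$. So $\mathcal N(r_2)\le n^{2\nu}$ with high probability. A union bound also gives $\max_{c\in\mathcal C}D(c)\lesssim r_1$ with high probability. Condition on samples $S_{s1},S_t$ with these three properties and with $\sigma\le n^{-1/d-\xi}$.

**The estimate has a high peak.** For active $c$, put $H_c=2\sigma^2\log(\pi_c/Z(c))$. Let

$$\Phi(x)=\max_c(H_c-|x-c|^2),\qquad\Lambda=2\sigma^2\log(n^2bm)=o(\ell^2).$$

Then $H_c\le D(c)^2+\Lambda$ and

$$e^{\Phi/(2\sigma^2)}\le\hat g\le b\,e^{\Phi/(2\sigma^2)}.\tag{18}$$

Some center $t_j$ has $G(t_j)\ge D(t_j)^2>r_1^2$. By (12) and (18), some active $c_*$ has $H_{c_*}\ge r_1^2-\Lambda$. For large $n$, it follows that $\Phi\ge z_0:=r_1^2-2\ell^2$ on $B(c_*,\ell)$.

This ball has $P$-mass at least $a\log\log n/n$. Hence $\int\hat g\,dP\ge n^{-1}\exp(n^{2\xi})$, which proves the first part of (4). The ball also contains some $x_i$ with high probability.

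**The largest weight is isolated.** A center with $H_c\ge z_0-\Lambda$ has $D(c)>r_2$. There are at most $n^{2\nu}$ such centers, and each has $H_c\lesssim r_1^2$. Thus $P(\Phi\ge z_0)\lesssim n^{2\nu}r_1^d$.

For $z\ge z_0$, the set $\{z-\Lambda\le\Phi\le z\}$ lies in at most $n^{2\nu}$ spherical shells or balls, of radius $\mathcal O(r_1)$ and thickness at most $\sqrt\Lambda$. Consider the pairs $i\ne i'$ with $\Phi(x_i)\ge z_0$ and $0\le\Phi(x_i)-\Phi(x_{i'})\le\Lambda$. Their expected number is

$$\mathcal O\big(n^2\cdot n^{2\nu}r_1^d\cdot n^{2\nu}r_1^{d-1}\sqrt\Lambda\big)\le n^{4\nu-\xi+o(1)}\to0.$$

So, with high probability, the largest $\Phi(x_i)$ exceeds all the others by more than $\Lambda$. By (18), every other weight is at most $be^{-\Lambda/(2\sigma^2)}\le n^{-2}$ times the largest. ∎

## E Proof of Lemma 1

Rescale space so that the unit ball contains on average one point of $\Pi$, and normalize volume so that this ball has volume one. This multiplies $M$ by a positive constant depending only on $d$. In these units put $W=\frac d2M(\rho)$.

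Let $E_1,E_2$ be independent standard exponential variables. For fixed $c$, $\mathrm{dist}(c,\Pi)$ has the law of $E_1^{1/d}$. The values $v=|c|^d$, $c\in\Pi'$, form a Poisson process of rate $\rho$ on $(0,\infty)$.

**Integrability.** Bound the supremum by a sum, and use $1-e^{-z}\le z$:

$$\mathbb EW_+^2\le\rho\,\mathbb E\Big[E_1^{4/d}\int_0^{E_1}\log^2(E_1/v)\,dv\Big]=2\rho\,\Gamma(2+4/d).\tag{19}$$

The point of $\Pi'$ nearest to the origin gives

$$W\ge\tfrac d2\big(E_1^{2/d}-(E_2/\rho)^{2/d}\big).\tag{20}$$

For $d\ge2$, the right side is at least $\log E_1-E_2/\rho$. So $W$ is bounded in $L_2$, uniformly in $d$ and locally uniformly in $\rho$.

**The zero.** Let $V_z$ be the volume of $\{c:\frac d2(\mathrm{dist}(c,\Pi)^2-|c|^2)>z\}$. Then

$$\mathbb P(W\le z)=\mathbb Ee^{-\rho V_z},\qquad\mathbb EV_z=\mathbb E\big(E_1^{2/d}-2z/d\big)_+^{d/2}\in(0,\infty).\tag{21}$$

The distribution function is continuous and strictly decreasing in $\rho$. With the $L_2$ bound, this shows that $\mathbb EW$ is continuous and strictly increasing. As $\rho\to0$, (21) gives $W\to-\infty$ in probability and (19) gives $\mathbb EW_+\to0$. Hence $\mathbb EW<0$ for small $\rho$.

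At $\rho=1$, the right side of (20) has mean zero. Near the origin, $\mathrm{dist}(c,\Pi)^2-|c|^2$ is a nonconstant affine function of $c$. So with positive probability the nearest point of $\Pi'$ is not the maximizer, and (20) is strict. Thus $\psi_d(1)>0$ and $\rho_d\in(0,1)$.

**Large dimension.** Fix $z$. The variable $(E_1^{2/d}-2z/d)_+^{d/2}$ tends to $E_1e^{-z}$ and is at most $e^{|z|}\max(E_1,1)$. A point with $|c|^d=v$ is therefore counted in $V_z$ with probability $q_d(v)\to\exp(-ve^z)$. Moreover, $\sqrt{q_d}$ has an integrable majorant that does not depend on $d$. In particular, $\mathbb EV_z\to e^{-z}$.

For fixed $v$ and large $d$, the point $c$ is counted exactly when $B(c,(|c|^2+2z/d)^{1/2})$ misses $\Pi$. Fix $v,v'>0$ and give $c,c'$ independent uniform directions. Both radii tend to $1$, and $|c-c'|\to\sqrt2$ in probability. By the parallelogram law, the intersection of the two balls lies in a ball of radius $1/\sqrt2+o_P(1)$, so its volume tends to zero.

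The probability that both points are counted is thus $q_d(v)q_d(v')+o(1)$. It is also at most $\sqrt{q_d(v)q_d(v')}$. Dominated convergence gives $\mathbb EV_z^2\to e^{-2z}$, so $V_z\to e^{-z}$ in $L_2$.

By (21), $\mathbb P(W\le z)\to\exp(-\rho e^{-z})$. This Gumbel law has mean $\gamma+\log\rho$, and the $L_2$ bound gives $\mathbb EW\to\gamma+\log\rho$. Monotonicity in $\rho$ now yields $\rho_d\to e^{-\gamma}$. ∎

## F Proof of Theorem 4

Take $R$ from Lemma 2, noting that $N\asymp n$. For $x\in\Omega$ and $c\in\mathcal C$, (R1) gives $D(c)\le R(c)\le R(x)+\varepsilon|x-c|$. With (R3), this yields

$$F_c(x)\le2R(x)^2-\tfrac12|x-c|^2,\qquad-R(x)^2\le G(x)\le2R(x)^2.\tag{22}$$

In particular, every center attaining $G(x)$ lies within $3R(x)$ of $x$.

**The held-out score is close to $G$.** Let $x=t_j$, let $t$ be the nearest test instance outside its fold, and put $\delta_j=|x-t|$. Let $\Lambda=2\sigma^2\log(n^2bm)$. The bounds (11) and (12) apply to $\hat g^{(j)}_\sigma$, with the lower bound in (12) valid at $t$.

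Some term of $\hat g_\sigma^{(j)}(t)$, with center $c$, is therefore at least $(mb)^{-1}e^{G(t)/(2\sigma^2)}$. By (11), $F_c(t)\ge G(t)-\Lambda$. By (22), $|t-c|^2\le6R(t)^2+2\Lambda$. Evaluating this term at $x$, and using (12) for the upper bound, gives

$$G(t)-\Lambda-2\delta_j|t-c|-\delta_j^2\le2\sigma^2\log\hat g^{(j)}_\sigma(x)\le G(x)+\Lambda.$$

A center attaining $G(x)$ shows that $G(t)\ge G(x)-6\delta_jR(x)-\delta_j^2$. Also, $R(t)\le R(x)+\delta_j$. Hence

$$\big|2\sigma^2\log\hat g_\sigma^{(j)}(t_j)-G(t_j)\big|\lesssim\Lambda+\delta_jR(t_j)+\delta_j^2.$$

At least $m/3$ test instances lie outside each fold, so (13) gives $\mathbb E\delta_j^2\lesssim m^{-2/d}$. By (14), $\mathbb ER(t_j)^2\lesssim n^{-2/d}$. Average over $j$, and use the Cauchy–Schwarz inequality and $m/n\to\infty$:

$$2\sigma^2J(\sigma)=Q_mG+o_P(n^{-2/d})+\mathcal O(\sigma^2\log n).\tag{23}$$

This is uniform in $\sigma$, because $\delta_j$ and $R$ do not depend on $\sigma$.

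**A law of large numbers for $G$.** Put $Y_j=n^{2/d}G(t_j)$. By (14) and (22), each moment of $Y_j$ is bounded uniformly in $n$ and $j$. Since $b/m\to0$, the indices $j\le b$ contribute $o_P(1)$ to the average.

Condition on $t_{b+1}=x$ and $t_{b+2}=x'$. Almost surely these are distinct interior points of $\Omega$ and Lebesgue points of both densities. Rescale the training instances and the centers by $n^{1/d}$ around $x$ and around $x'$. On any fixed ball, the four resulting processes converge in total variation to independent Poisson processes, with intensities $p_s(x)$, $\rho p_t(x)$, $p_s(x')$ and $\rho p_t(x')$. Indeed, the multinomial counts converge to independent Poisson counts, and the rescaled densities converge in $L_1$ on the ball.

To pass from bounded windows to $G$, fix $l$, put $r=ln^{-1/d}$, and consider

$$\max_{c\in\mathcal C\cap B(x,r)}\{\min(D(c),r)^2-|x-c|^2\}.$$

This depends only on the points in $B(x,2r)$. It equals $G(x)$ whenever $3R(x)\le r$. By (14), that event has probability tending to one as $l\to\infty$, uniformly in $n$. Because the truncated maximum and $G(x)$ involve only the training instances and the centers, the conditioning does not affect the probability that they agree. The corresponding Poisson maximum increases to the untruncated supremum as $l\to\infty$.

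Consequently, $(Y_{b+1},Y_{b+2})$ converges in law to two independent copies of $p_s(X)^{-2/d}M(\rho g_0(X))$, where $X\sim Q$. This variable has mean $\Psi(\rho)$. The moment bounds give $\mathbb EY_{b+1}\to\Psi(\rho)$ and $\mathbb EY_{b+1}Y_{b+2}\to\Psi(\rho)^2$. The $Y_j$ with $j>b$ are exchangeable, so $n^{2/d}Q_mG\to\Psi(\rho)$ in probability. Substituting in (23) proves (7). ∎
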